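# A Rate–Distortion Trichotomy for Scalar Quantization after Decoder Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector, product, and scalar quantization (VQ, PQ, and SQ) are compared experimentally after the decoder has adapted to the code, yet their theoretical separation on low-dimensional sources assumes that every block is decoded separately. In this paper, we determine how much of that separation survives adaptation. For a source on a generic closed $s$-dimensional manifold in $\mathbb R^d$, with $s\ge2$ and $K$ codes, VQ has distortion of order $K^{-2/s}$ and unadapted SQ has distortion of order $K^{-2/d}$. First, we show that adapted SQ has exactly one of three orders, with effective dimensions $s+1$, $s+\frac32$, and $s+2$. The case is decided by how many coordinates are needed to immerse the manifold outside a finite set. Second, we show that Stiefel–Whitney classes force these losses even when a linear projector is optimized together with the quantizer. Third, adapted PQ matches the order of VQ as soon as one block has $s+2$ coordinates.

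## 1 Introduction

Discrete visual tokenizers rely on VQ [vdO17], PQ [JDS11], or SQ [Men24]. Fang et al. [Fan26] recently compared the three families at equal code-space cardinality $K$ and equal latent distribution. They proved that VQ exploits a low-dimensional subspace, and exhibited a line on which PQ and SQ cannot. Their experiments also include a *decoder adaptation* phase, which freezes the quantizer and retrains the decoder. Their lower bound does not cover this phase: on their line, an adapted decoder recovers every coordinate from one, and the separation disappears. We ask whether adaptation always has this effect.

First, we show that it does not. Coordinate projections of a closed manifold fold, and near a fold a grid confuses points that are far apart relative to its finest step. We compute the resulting distortion up to constant factors, over all thresholds, rate allocations, and decoders.

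Second, we allow a learned linear projector, such as the rotation in optimized PQ [Ge14]. For Gaussian sources with separate decoding, the best rotation is known [LPI26]. On manifolds, topology imposes a loss that no projector removes.

Third, we show that PQ avoids the loss. A single block can hold the redundant coordinates that resolve the folds, and it pays only for the cells that the source occupies.

The paper makes three contributions.

1. **Adapted SQ pays for exactly $1$, $\frac32$, or $2$ extra dimensions.** The bounds match in all three cases, including a logarithmic factor in the middle one.
2. **The loss can be topological.** For every $s\ge4$, the worst effective dimension of SQ with an optimal linear projector and decoder is exactly $s+2$.
3. **One block of dimension $s+2$ closes the VQ–PQ gap** up to a constant factor.

## 2 Background

### 2.1 Vector, Product, and Scalar Quantization

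PQ splits the coordinates of $X\in\mathbb R^d$ into blocks of dimensions $d_1,\dots,d_M$. Block $j$ is assigned to the nearest of $n_j$ codewords, with ties resolved by index, and the budget is $\prod_jn_j\le K$. VQ is the case $M=1$ and SQ is the case $M=d$. As in [Fan26], we write $\mathcal E^*_{\rm VQ}$, $\mathcal E^*_{\rm PQ}$, and $\mathcal E^*_{\rm SQ}$ for the optimal mean squared errors when the reconstruction concatenates the selected codewords.

### 2.2 Manifold Sources

Let $\mathcal M$ be a compact smooth Riemannian manifold without boundary, of dimension $s\ge2$. Let $\mu$ be a probability measure on it whose density lies between two positive constants. Given a smooth embedding $f=(f_1,\dots,f_d):\mathcal M\to\mathbb R^d$, the source is $X=f(p)$ with $p\sim\mu$. For $I\subseteq[d]=\{1,\dots,d\}$, put $f_I=(f_i)_{i\in I}$.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the source and the dimensions, but not on $K\ge2$ or the quantizer. The support of $X$ has $\varepsilon$-nets of size $O(\varepsilon^{-s})$, and balls of radius $\varepsilon$ have mass $O(\varepsilon^s)$. This gives the standard rate $\mathcal E^*_{\rm VQ}(K)\asymp K^{-2/s}$ [GL00]. A distortion $K^{-2/D+o(1)}$ is said to have *effective dimension* $D$.

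## 3 Toward a Comparison after Decoder Adaptation

Let $q(X)$ be the tuple of selected indices. An adapted decoder is any function of this tuple, so the adapted distortion is
$$\mathcal D(q)=\inf_{\hat x}\mathbb E\|X-\hat x(q(X))\|^2 .$$
Let $\mathcal A_{\rm PQ}(K)$ and $\mathcal A_{\rm SQ}(K)$ be its infima over the two families, with the PQ blocks fixed.

For a fixed width $d'\ge d$, let $\mathcal A^{\rm lin}_{\rm SQ}(K)$ be the infimum of $\mathbb E\|X-\hat x(q(WX))\|^2$ over all $W\in\mathbb R^{d'\times d}$, all scalar quantizers $q$ on $\mathbb R^{d'}$ with budget $K$, and all decoders. The projector $W$ may depend on $K$. All three quantities are at least $\mathcal E^*_{\rm VQ}(K)$, because the reconstruction takes at most $K$ values.

If a bounded source lies in an $s$-dimensional subspace, some $s$ coordinates determine it linearly. Spending the whole budget on them gives $\mathcal A_{\rm SQ}(K)\lesssim K^{-2/s}$. Adapted SQ therefore exploits subspaces just as VQ does, which leaves three questions about curved sources. **(Q1)** What is the distortion of adapted SQ? **(Q2)** Can a linear projector remove its loss? **(Q3)** When does adapted PQ match VQ?

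## 4 Rate and Distortion after Adaptation

### 4.1 Immersion Numbers and Generic Sources

A point is *singular* for a map if the differential there is not injective. Define
$$r=\min\{|I|: f_I\text{ has finitely many singular points}\},$$
$$r_{\rm lin}=\min\{m: Wf\text{ has finitely many singular points for some }W\in\mathbb R^{m\times d}\}.$$

We have $s+1\le r_{\rm lin}\le r\le d$. To see the first inequality, take a map $\mathcal M\to\mathbb R^s$ that is not singular everywhere. Its image is compact with nonempty interior, so it has infinitely many boundary points. Each of them is the image of a singular point.

We use two general-position assumptions. Let $U\mathcal M$ be the unit tangent bundle, which has dimension $2s-1$.

**Assumption 1 (Regular tangencies).** For every nonempty $I\subseteq[d]$, zero is a regular value of the map $h_I(p,e)=Df_I(p)e$ on $U\mathcal M$.

Under this assumption $h_I$ has finitely many zeros when $|I|=2s-1$. Hence $r\le2s-1$.

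Next, let $Q$ be an orthogonal $d\times d$ matrix and put $g=Qf$. Let $\ell\in\mathbb R^d$ be a unit vector, and let $s\le m\le\min(d,2s-2)$. Call $p$ *clean* for $(Q,m,\ell)$ if some tangent vector $e\ne0$ satisfies the following in a chart at $p$:

- **(C1)** $Dg_{[m]}e=0$.
- **(C2)** $Dg_{[s-1]}$ has rank $s-1$, and the matrix $[\,Dg_{[s]}\mid D^2g_{[s]}(e,e)\,]$ has rank $s$.
- **(C3)** The map $(\xi,\eta)\mapsto\big(Dg_{[m]}\eta+D^2g_{[m]}(\xi,e),\ \ell^\top Df\,\xi\big)$ sends $\mathbb R^{2s}$ onto $\mathbb R^{m+1}$.

A change of chart alters second derivatives only by vectors in the image of the first derivative, so cleanness does not depend on the chart. Geometrically, $g_{[s]}$ has an ordinary fold at $p$, and $\ell^\top f$ varies along the singular set of $g_{[m]}$.

**Assumption 2 (Tilted folds).** For all such $(Q,m,\ell)$, every open set containing infinitely many singular points of $g_{[m]}$ contains a clean point.

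**Proposition 1.** *Let $f^0:\mathcal M\to\mathbb R^d$ be any smooth embedding. For Lebesgue-almost every polynomial map $\psi:\mathbb R^d\to\mathbb R^d$ of degree less than $3d^2$, the map $f=f^0+\psi\circ f^0$ satisfies Assumptions 1 and 2.*

Appendix A gives the proof. For small $\psi$ the map $f$ is still an embedding, so an arbitrarily small random perturbation of any source satisfies both assumptions.

### 4.2 The Distortion of Adapted Scalar Quantization

Define
$$
\Phi_r(K)=\begin{cases}
K^{-2/(s+1)}, & r=s+1,\\[2pt]
K^{-2/(s+3/2)}\,(\log K)^{(2s+1)/(2s+3)}, & r=s+2,\\[2pt]
K^{-2/(s+2)}, & r\ge s+3.
\end{cases}
$$

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\mathcal A_{\rm SQ}(K)\asymp\Phi_r(K).$$
*The upper bound needs only Assumption 1.*

The two bounds are proved in Appendices B and C. Adaptation thus brings SQ within two dimensions of VQ for every $d$, but always leaves a gap of at least one.

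The following picture explains the three values. Suppose that the target error is $\varepsilon^2$. A grid on $s$ coordinates has long cells near the fold, and shortening them takes one more coordinate at step $\varepsilon$. If these $s+1$ coordinates still have a positive-dimensional singular set, a mass of order $\varepsilon$ is confused across the fold at each larger dyadic distance. Another coordinate at step $\delta$ limits this error to $\varepsilon\delta^2$, so $\delta\approx\sqrt\varepsilon$ suffices. That costs half a dimension. If the singular set persists, the full dimension must be paid, after which the remaining confusions are too rare to matter.

### 4.3 Learned Projectors and Topological Obstructions

Let $\bar w_j(\mathcal M)\in H^j(\mathcal M;\mathbb Z/2)$ be the dual Stiefel–Whitney classes, that is, the components of $w(T\mathcal M)^{-1}$.

**Theorem 3.**

*(a) Under Assumptions 1 and 2, $\ \Phi_{r_{\rm lin}}(K)\lesssim\mathcal A^{\rm lin}_{\rm SQ}(K)\lesssim\Phi_r(K)$.*

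*(b) If $\bar w_j(\mathcal M)\ne0$ for some $j<s$, then $r_{\rm lin}\ge s+j$ for every embedding.*

*(c) For every embedding and almost every orthogonal $Q$, the source $QX$ has $\mathcal A_{\rm SQ}(K)\lesssim K^{-2/(s+2)}$.*

Appendices C and D contain the proof. If $\bar w_j\ne0$ for some $3\le j<s$, then a generic embedding has
$$\mathcal A^{\rm lin}_{\rm SQ}(K)\asymp K^{-2/(s+2)},$$
and learning the projector improves only the constant. This happens for $\mathbb{RP}^4\times(S^1)^{s-4}$, where $\bar w_3\ne0$. By part (c), no manifold source has a worse exponent.

### 4.4 The Distortion of Adapted Product Quantization

**Proposition 4.** *Under Assumption 1, $\mathcal E^*_{\rm PQ}(K)\asymp K^{-2/\sum_j\min(d_j,s)}$. If some block has $d_j\ge s+2$, then $\mathcal A_{\rm PQ}(K)\asymp K^{-2/s}$.*

Appendix E gives the proof. The first statement is the unadapted baseline, and it includes $\mathcal E^*_{\rm SQ}\asymp K^{-2/d}$. With $M$ large blocks, adaptation lowers the effective dimension from $Ms$ to $s$.

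## 5 Worked Examples

**Hypersurfaces and surfaces.** For a generic hypersurface, $r=r_{\rm lin}=d$. Neither adaptation nor a projector improves the ambient rate $K^{-2/d}$. For a generic surface in any $\mathbb R^d$, $r=r_{\rm lin}=3$, so adapted SQ has order $K^{-2/3}$ while VQ has order $K^{-1}$.

**Three four-dimensional sources.** Take $d=16$ and two PQ blocks of dimension 8, the token layout of [Fan26]. Consider small generic perturbations of the following embeddings:

- $S^4$, with the round sphere in the first five coordinates. Here $r=r_{\rm lin}=5$.
- $\mathbb{RP}^2\times\mathbb{RP}^2$, with the product of two Boy immersions in the first six coordinates. Here $\bar w=(1+a)(1+b)$, so $\bar w_2\ne0$ and $r=r_{\rm lin}=6$.
- $\mathbb{RP}^4$, with any embedding. Here $\bar w=(1+a)^3$, so $r=r_{\rm lin}=7$.

In these formulas $a$ and $b$ are the degree-one generators. The results above give the following orders.

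| Source | VQ | PQ | Adapted PQ | SQ | Adapted SQ, with or without projector |
|---|---|---|---|---|---|
| $S^4$ | $K^{-1/2}$ | $K^{-1/4}$ | $K^{-1/2}$ | $K^{-1/8}$ | $K^{-2/5}$ |
| $\mathbb{RP}^2\times\mathbb{RP}^2$ | $K^{-1/2}$ | $K^{-1/4}$ | $K^{-1/2}$ | $K^{-1/8}$ | $K^{-4/11}(\log K)^{9/11}$ |
| $\mathbb{RP}^4$ | $K^{-1/2}$ | $K^{-1/4}$ | $K^{-1/2}$ | $K^{-1/8}$ | $K^{-1/3}$ |

**General position is needed.** On the torus $(\cos\alpha,\cos\beta,\sin\alpha,\sin\beta)$, place thresholds at $\cos(j\pi/n)$ in the first two coordinates and at zero in the last two. This determines both angles within $\pi/n$, so $\mathcal A_{\rm SQ}\asymp K^{-1}$. The folds of this source lie exactly in coordinate hyperplanes.

## 6 Conclusion

Decoder adaptation changes the VQ–PQ–SQ hierarchy on generic manifolds. PQ with one sufficiently large block reaches the VQ order. SQ keeps a polynomial gap of one, one and a half, or two dimensions. Singularities of coordinate projections determine which value occurs, and topology can force the same value for the best linear projector.

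## Appendix A. Proof of Proposition 1

We use two standard facts.

- *Parametric transversality* [GP74]. If a smooth map $\Gamma(\psi,\omega)$ is transverse to a submanifold, then so is $\Gamma(\psi,\cdot)$ for almost every $\psi$.
- *Algebraic sets* [BCR98]. A real algebraic set is a finite union of smooth submanifolds. Its dimension is at most that of its image under a projection plus the largest fiber dimension.

Put $k=d^2$. Polynomials of degree at most $3k-1$ can have arbitrary derivatives up to order two at $k$ distinct points. Indeed, for one of the points, multiply a quadratic by the cubes of $k-1$ affine functions that are nonzero there and vanish at the other points; then sum over the points.

Since $f^0$ is an embedding, varying $\psi$ therefore varies $Df$ and $D^2f$ freely at any $k$ distinct points. In particular, $(\psi,p,e)\mapsto h_I(p,e)$ is a submersion. This gives Assumption 1 for almost every $\psi$.

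**Two kinds of bad pairs.** Fix $m$ and a finite atlas, and take $e\in S^{s-1}$ in a chart. Call a pair $(p,e)$ satisfying (C1) *irregular* if the first component of the map in (C3) is not onto $\mathbb R^m$. Call it *unclean* if (C2) or (C3) fails. Both conditions are algebraic in $(Q,\ell,e,Df,D^2f)$.

Fix $(Q,\ell,e)$. Then (C1) defines a linear space of derivatives $(Df,D^2f)$ of codimension $m$. Within this space, the first component in (C3) is an arbitrary linear map $\mathbb R^s\times e^\perp\to\mathbb R^m$. Such maps fail to be onto in codimension $2s-m$. Irregularity thus has total codimension $2s$.

Within the same space, each of (C2) and (C3) fails only on a proper algebraic subset. This is immediate for (C2). For (C3), choose $Df$ so that $Dg_{[m]}$ has rank $s-1$ and $\ell^\top Df\ne0$. Then choose $D^2g_{[m]}(\cdot,e)$ to map $\ker(\ell^\top Df)$ onto a complement of the image of $Dg_{[m]}$. This is possible because $m-s+1\le s-1$. Uncleanness thus has total codimension at least $m+1$.

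**Counting at $k$ points.** The parameters $(Q,\ell)$ form a manifold of dimension $\nu<k$. Consider tuples $(Q,\ell,(p_j,e_j)_{j\le k})$ with distinct points $p_j$. The map sending $\psi$ and such a tuple to
$$\big(Q,\ell,(e_j,Df(p_j),D^2f(p_j))_{j\le k}\big)$$
is a submersion. Hence, for almost every $\psi$:

1. No tuple has all its pairs irregular, since $\nu+k(2s-1)-2sk<0$.
2. The tuples with all pairs unclean lie in finitely many submanifolds of dimension at most $\nu+k(2s-2-m)<k(2s-1-m)$.

Now fix any $(Q,\ell)$ and an open set containing infinitely many singular points of $g_{[m]}$. By (1), it contains $k$ distinct singular points that belong to no irregular pair. Near each of the corresponding pairs, (C1) defines a manifold $V_j$ of dimension $2s-1-m$. Shrink these manifolds so that they lie over disjoint subsets of the open set. If the open set had no clean point, $\{(Q,\ell)\}\times\prod_jV_j$ would contradict (2). ∎

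## Appendix B. Proof of the Upper Bound in Theorem 2

### B.1 The mass of confusable points

**Lemma 5.** *Under Assumption 1, there is $t_0>0$ with the following property. Let $0<\varepsilon\le t\le t_0$, let $I\subseteq[d]$, and let $w_i\ge\varepsilon$ for $i\in I$. Let $B$ be the set of $p$ for which some $p'$ satisfies $t\le\operatorname{dist}(p,p')\le2t$ and $|f_i(p)-f_i(p')|\le w_i$ for all $i\in I$. Then*
$$\mu(B)\lesssim\Big(t+\frac\varepsilon t\Big)\Big(\frac t\varepsilon\Big)^{s}\prod_{i\in I}\min\Big(1,\frac{w_i}t\Big).$$

*Proof.* The function
$$H_i(p,e,\tau)=\frac{f_i(\exp_p\tau e)-f_i(p)}{\tau}$$
extends smoothly to $U\mathcal M\times\mathbb R$ and equals $h_{\{i\}}$ at $\tau=0$.

For each $J\subseteq[d]$, the zero set of $h_J$ is compact and regular. It is therefore covered by finitely many charts in which the functions $(H_i(\cdot,\cdot,\tau))_{i\in J}$ are part of a coordinate system, uniformly for small $\tau$. Outside these charts their maximum absolute value is bounded below. Thus, for small $t_0$ and all $0\le\tau\le2t_0$,
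$$\operatorname{vol}\{(p,e):|H_i(p,e,\tau)|\le a_i\ \text{for all } i\in I\}\lesssim\prod_{i\in I}\min(1,a_i).\tag{B.1}$$
Here we used $J=\{i\in I:a_i\le t_0\}$ and discarded the other constraints.

Let $p\in B$, and write $p'=\exp_p(\tau_0e_0)$ with $\tau_0\in[t,2t]$. Then $|H_i(p,e_0,\tau_0)|\le w_i/t$. Since $H_i$ is Lipschitz and $w_i\ge\varepsilon$, we have $|H_i(p,e,\tau)|\le Cw_i/t$ whenever
$$|e-e_0|\le\varepsilon/t,\qquad|\tau-\tau_0|\le\varepsilon/t,\qquad\tau\in[t,2t].$$
These $(e,\tau)$ have measure $\gtrsim(\varepsilon/t)^{s-1}\min(t,\varepsilon/t)$. Integrating (B.1) over $\tau\in[t,2t]$ gives
$$\mu(B)\,(\varepsilon/t)^{s-1}\min(t,\varepsilon/t)\lesssim t\prod_{i\in I}\min(1,w_i/t),$$
which rearranges to the claim. ∎

We specify scalar quantizers by their thresholds. Any $n$ thresholds are among those of a nearest-neighbor quantizer with $2n$ levels, obtained by placing two nearby levels symmetrically about each. This changes $K$ by a constant factor. We use only that no threshold strictly separates two points with the same code.

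Every coordinate receives a bounded number of *coarse* thresholds. They ensure that points with the same code are within a small fixed distance $t_1\le t_0$.

For each code that occurs, the decoder chooses a point $\hat p\in\mathcal M$ with that code and outputs $f(\hat p)$. With $B_t=\{p:t\le\operatorname{dist}(p,\hat p)\le2t\}$, we have
$$\mathcal D\lesssim\varepsilon^2+\sum_tt^2\mu(B_t).\tag{B.2}$$
All sums over $t$ run through the values $2^j\varepsilon\le t_0$ with $j\ge0$. It suffices to treat large $K$.

### B.2 The case $r\ge s+3$

Quantize any $s+2$ coordinates with step $\varepsilon$. Lemma 5 gives $\mu(B_t)\lesssim(t+\varepsilon/t)(\varepsilon/t)^2$. Hence
$$\mathcal D\lesssim\varepsilon^2+\sum_t(\varepsilon^2t+\varepsilon^3/t)\lesssim\varepsilon^2.\tag{B.3}$$
The number of codes is $O(\varepsilon^{-(s+2)})$, as required.

### B.3 Isolated singular points

For the other two cases, choose $I$ with $|I|=r$ such that the singular set $F$ of $f_I$ is finite. Include $f_i(z)$ among the coarse thresholds for every $i\in[d]$ and $z\in F$. Put
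$$\rho(p,p')=\min\Big\{1,\ \min_{z\in F}\max\{\operatorname{dist}(p,z),\operatorname{dist}(p',z)\}\Big\},$$
with $\rho=1$ if $F$ is empty.

**Lemma 6.** *If $t_1$ is small enough, points with the same code satisfy*
$$\|f_I(p)-f_I(p')\|\gtrsim\rho(p,p')\operatorname{dist}(p,p').$$

*Proof.* Since zero is a regular value, $\|h_I\|$ is at least a constant times the distance to its zero set, which lies over $F$. In a small coordinate ball centered at $z\in F$, we therefore have $\|Df_I(u)e\|\ge c|u|$ for all unit vectors $e$.

Suppose that $p=u+te/2$ and $p'=u-te/2$ lie in this ball. The thresholds at $f(z)$ place $f(p)-f(z)$ and $f(p')-f(z)$ in a common closed orthant. Consequently,
$$ct\le\|f(p)-f(p')\|\le\|f(p)+f(p')-2f(z)\|\le C|u|+Ct^2 .$$
If the ball is small, this gives $t\lesssim|u|$ and thus $\rho\lesssim|u|$. Taylor expansion at the midpoint now yields
$$\|f_I(p)-f_I(p')\|\ge ct|u|-Ct^3\gtrsim t\rho .$$

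For small $t_1$, all remaining pairs avoid a fixed neighborhood of $F$. There $Df_I$ is uniformly injective, so $\|f_I(p)-f_I(p')\|\gtrsim\operatorname{dist}(p,p')$. ∎

To *refine coordinate $i$ at level $\delta$*, add the thresholds $j\delta$ and $f_i(z)+(j\delta)^3$, for $j\in\mathbb Z$ and $z\in F$, that lie in $[\min f_i,\max f_i]$. There are $O(1/\delta)$ of them.

For two points with the same code, the values of $f_i$ then differ by at most $\delta$, and so do those of $(f_i-f_i(z))^{1/3}$. It follows that $|f_i(p)-f_i(p')|\lesssim\delta\rho^{2/3}$.

Suppose that every $i\in I$ is refined at level at most $\delta$. For $p\in B_t$, Lemma 6 gives $\rho t\lesssim\delta\rho^{2/3}$. Therefore
$$\rho(p,\hat p)\lesssim(\delta/t)^3,\qquad|f_i(p)-f_i(\hat p)|\lesssim\delta^3/t^2\quad(i\in I).\tag{B.4}$$

### B.4 The cases $r=s+1$ and $r=s+2$

If $r=s+1$, refine all of $I$ at level $\varepsilon$. The set where $\min\{1,\operatorname{dist}(p,F)\}\le a$ has mass $O(a)$, so (B.4) gives $\mu(B_t)\lesssim(\varepsilon/t)^3$. By (B.2), $\mathcal D\lesssim\varepsilon^2$ with $O(\varepsilon^{-(s+1)})$ codes.

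If $r=s+2$, put $L=\log(1/\varepsilon)$. Refine $s+1$ coordinates of $I$ at level $\varepsilon$ and the last at level $\delta=\sqrt{\varepsilon L}$. By (B.4), Lemma 5 applies with $w_i=\varepsilon$ for the former coordinates and $w_i=\varepsilon+C\delta^3/t^2$ for the last. Thus
$$\mathcal D\lesssim\varepsilon^2+\sum_t(\varepsilon^2+\varepsilon t^2)\min\Big(1,\frac\varepsilon t+\frac{\delta^3}{t^3}\Big)\lesssim\varepsilon^2L+\varepsilon\delta^2\lesssim\varepsilon^2L .$$
The number of codes is $O(\varepsilon^{-(2s+3)/2}L^{-1/2})$. Taking $\varepsilon=C(K^2\log K)^{-1/(2s+3)}$ meets the budget and gives $\mathcal D\lesssim\Phi_{s+2}(K)$. ∎

## Appendix C. Proof of the Lower Bounds in Theorems 2 and 3

We prove both bounds together. Put $r_*=r$ without a projector and $r_*=r_{\rm lin}$ with one.

After normalizing its rows, the quantizer applies at most $n_i-1$ thresholds to $\ell_i^\top f$, where $\ell_i$ is a unit vector. A zero row can be replaced by any unit vector with $n_i=1$. Order the rows so that $n_1\ge n_2\ge\cdots$, and put $\delta_i=1/n_i$.

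By Gram–Schmidt, there is an orthogonal $Q$ such that each $\ell_i$ lies in the span of the first $\min(i,d)$ rows of $Q$. Call $(Q,(\ell_i))$ a *frame*. The set of frames is compact. Without a projector we use only the finitely many frames in which $Q$ is the permutation matrix with rows $\ell_i$.

Put $g=Qf$ and fix $m$ with $s\le m<r_*$. Then $m\le\min(d-1,2s-2)$, and $g_{[m]}$ has infinitely many singular points.

### C.1 Coordinates near a fold

We use the Morse lemma with parameters [Hör85]. It says that if a smooth function $G(x,z)$, with $z\in\mathbb R$, has $\partial_zG=0$ and $\partial_z^2G\ne0$ at a point, then $z$ can be replaced nearby by a smooth coordinate $v$ in which $G=a(x)\pm v^2$.

Assumption 2 gives a point that is clean for $\ell_1$. By (C1), (C2), and the Morse lemma, there are coordinates $(x,v)\in\mathbb R^{s-1}\times\mathbb R$ near it with
$$g_{[s-1]}=x,\qquad g_s=a(x)\pm v^2 .$$
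For $s<i\le m$, define the smooth functions
$$\beta_i=\partial_vg_i,\qquad b_i(x,v)=\frac{g_i(x,v)-g_i(x,-v)}{2v}.$$
They agree on $\{v=0\}$. In this chart, the singular set of $g_{[m]}$ is
$$\Sigma=\{v=0,\ \beta=0\}=\{v=0,\ b=0\}.$$

Conditions (C1) and (C2) hold throughout $\Sigma$. Condition (C3) says that the differentials of $v,\beta_{s+1},\dots,\beta_m,\ell^\top f$ are independent. Near the chosen point, $\Sigma$ is therefore a manifold of dimension $2s-1-m\ge1$ consisting of points clean for $\ell_1$. Apply Assumption 2 inside this neighborhood for $\ell_2$, and continue in the same way. We obtain a point $p_0$ that is clean for every $\ell_i$.

Choose a vector in $T_{p_0}\Sigma$ on which no $\ell_i^\top Df$ vanishes. Choose functions $y=(y_1,\dots,y_{2s-1-m})$ that vanish at $p_0$ and restrict to coordinates on $\Sigma$, with $\partial/\partial y_1$ equal to that vector at $p_0$. Both $(v,b,y)$ and $(v,\beta,y)$ are then charts of $\mathcal M$. On a small cube $[-\kappa,\kappa]^s$ in either chart,
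$$|\partial(\ell_i^\top f)/\partial y_1|\ge c\quad\text{for all }i.\tag{C.1}$$

These constants can be chosen independently of the frame. Treating $Q$ as a further parameter in the Morse lemma makes all three charts depend smoothly on $Q$. The same $\kappa$, the same $c$, and the same bounds on the derivatives of the charts and their inverses thus serve for all nearby frames. Finitely many such neighborhoods cover the set of frames.

### C.2 Pairs that the quantizer cannot separate

Let $E(p)$ be the squared error of an arbitrary decoder at $p$. Let $S$ be a box in one of the two cubes, with the full range $[-\kappa,\kappa]$ in each $y$ coordinate. Let $\sigma$ be the reflection or a small translation of $v$ in the chart $(x,v)$. We take $\kappa$ small enough that $\sigma S$ stays in that chart. Suppose that
$$|g_i(\sigma p)-g_i(p)|\le\gamma\delta_i\quad\text{for all }p\in S,\ i\in[d],\tag{C.2}$$
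where $\gamma$ is a sufficiently small constant. We claim that
$$\int_{S\cup\sigma S}E\,d\mu\gtrsim\operatorname{vol}(S)\,\inf_{p\in S}|v(\sigma p)-v(p)|^2.\tag{C.3}$$

Since the $\delta_i$ are nondecreasing, the choice of $Q$ gives
$$|\ell_i^\top f(\sigma p)-\ell_i^\top f(p)|\le\sqrt d\,\gamma\delta_i.$$
If the $i$th indices of $p$ and $\sigma p$ differ, then $\ell_i^\top f(p)$ is within this distance of a threshold. Such values have total length at most $2\sqrt d\,\gamma$, wherever the thresholds are placed. By (C.1), they occupy an $O(\gamma)$ fraction of each $y_1$-segment of $S$.

Summing over the boundedly many rows, we find that $p$ and $\sigma p$ have the same code on at least half of $S$. For these $p$,
$$E(p)+E(\sigma p)\ge\tfrac12\|f(p)-f(\sigma p)\|^2\gtrsim|v(\sigma p)-v(p)|^2 .$$
The map $\sigma$ preserves Lebesgue measure in $(x,v)$, and $\mu$ is comparable to Lebesgue measure in each chart. Integration proves (C.3).

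We apply (C.3) in two ways, with a small constant $0<\theta\le\kappa/2$.

**Reflection across the fold.** Take $\sigma(x,v)=(x,-v)$ and
$$S=\Big\{\tfrac12\theta\delta_{m+1}\le v\le\theta\delta_{m+1},\quad|b_i|\le\kappa\delta_i/\delta_{m+1}\ \ (s<i\le m)\Big\}.$$
The change in $g_i$ is zero for $i\le s$. It is $2|vb_i|\le2\theta\kappa\delta_i$ for $s<i\le m$, and $O(\theta\delta_{m+1})=O(\theta\delta_i)$ for $i>m$. Thus (C.2) holds for small $\theta$, and
$$\mathcal D\gtrsim\delta_{m+1}^3\prod_{i=s+1}^m\frac{\delta_i}{\delta_{m+1}}.\tag{C.4}$$

**Translation beside the fold.** Let $\delta_m\le\lambda\le\min(\delta_{m+1},\sqrt{\delta_s})$. Take $\sigma(x,v)=(x,v+\theta\lambda)$ and
$$S_\lambda=\Big\{\frac{\kappa\delta_s}{2\lambda}\le v\le\frac{\kappa\delta_s}{\lambda},\quad|\beta_i|\le\frac{\kappa\delta_i}\lambda\ \ (s<i\le m)\Big\}.$$
The change in $g_i$ is zero for $i<s$. For $s\le i\le m$ we have $|\partial_vg_i|\lesssim\delta_i/\lambda$ on $S_\lambda$, so the change is $O(\theta\delta_i+\theta^2\lambda^2)=O(\theta\delta_i)$. For $i>m$ it is $O(\theta\lambda)=O(\theta\delta_i)$. Hence
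$$\int_{S_\lambda\cup\sigma S_\lambda}E\,d\mu\gtrsim\lambda^2\prod_{i=s}^m\frac{\delta_i}\lambda.\tag{C.5}$$

Since $\lambda\le\delta_s/\lambda$, this region lies in $\{\kappa\delta_s/(2\lambda)\le v\le3\kappa\delta_s/(2\lambda)\}$. The regions for $\lambda=4^j\delta_m$ are therefore disjoint.

### C.3 Optimizing the rate allocation

Put $N=1/\mathcal D$. We may assume $N\ge2$.

Take $m=s$. If $\delta_{s+1}^2\le\delta_s$, use (C.5) with $\lambda=\delta_{s+1}$. Otherwise use (C.4), which gives $\mathcal D\gtrsim\delta_{s+1}^3\ge\delta_s\delta_{s+1}$. In both cases,
$$n_sn_{s+1}\gtrsim N,\qquad\text{and hence}\qquad n_s\gtrsim N^{1/2}.\tag{C.6}$$

**The case $r_*=s+1$.** By (C.6),
$$K\ge n_s^{s-1}(n_sn_{s+1})\gtrsim N^{(s+1)/2}.$$

**The case $r_*\ge s+3$.** With $m=s+2$, (C.4) gives $n_{s+1}n_{s+2}n_{s+3}\gtrsim N$. Thus
$$K\ge n_s^s\,n_{s+1}n_{s+2}n_{s+3}\gtrsim N^{(s+2)/2}.$$

**The case $r_*=s+2$.** With $m=s+1$, (C.4) gives $n_{s+1}n_{s+2}^2\gtrsim N$. Therefore
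$$K\ge n_s^sn_{s+1}n_{s+2}\gtrsim n_s^{s-1/2}(n_sn_{s+1})^{1/2}N^{1/2}.\tag{C.7}$$
Put $\Lambda=n_{s+1}/\max(n_{s+2},\sqrt{n_s})$. At least one of the following holds.

1. *$\Lambda\ge N^{1/8}$.* There are $\gtrsim\log N$ admissible values $\lambda=4^j\delta_{s+1}$ in (C.5), and each contributes $\gtrsim\delta_s\delta_{s+1}$. Thus $n_s^2\ge n_sn_{s+1}\gtrsim N\log N$, and (C.7) gives
$$K\gtrsim N^{(2s+3)/4}(\log N)^{(2s+1)/4}.\tag{C.8}$$

2. *$n_{s+2}\ge n_{s+1}N^{-1/8}$.* Then (C.6) gives
$$K\ge n_s^{s-2}(n_sn_{s+1})^2N^{-1/8}\gtrsim N^{(2s+3)/4+1/8}.$$

3. *$\sqrt{n_s}\ge n_{s+1}N^{-1/8}$.* Then $n_s^3\ge(n_sn_{s+1})^2N^{-1/4}\gtrsim N^{7/4}$. By (C.6) and (C.7),
$$K\gtrsim N^{(2s+3)/4+(s-1/2)/12}.$$

In each situation (C.8) holds.

Solving for $N$ in the three cases for $r_*$ gives $\mathcal D\gtrsim\Phi_{r_*}(K)$. This completes Theorem 2. It also proves Theorem 3(a), since $\mathcal A^{\rm lin}_{\rm SQ}\le\mathcal A_{\rm SQ}$. ∎

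## Appendix D. Proof of Theorem 3(b) and (c)

**Part (b).** Suppose that $\mathcal M\setminus F$ immerses in $\mathbb R^{s+c}$, where $F$ is finite and $c<j$. The normal bundle has rank $c$. By the Whitney product formula, its total Stiefel–Whitney class is the restriction of $\bar w(\mathcal M)$ [MS74, §4]. Thus $\bar w_j$ restricts to zero.

By excision, $H^j(\mathcal M,\mathcal M\setminus F;\mathbb Z/2)=0$ for $j<s$. Restriction is therefore injective in degree $j$, which contradicts $\bar w_j\ne0$.

**Part (c).** Consider the map $(Q,p,e)\mapsto(QDf(p)e)_I$. At a zero, the nonzero vector $u=QDf(p)e$ is orthogonal to the coordinate subspace $\mathbb R^I$. Varying $Q$ moves $u$ in every direction of $u^\perp$, so zero is a regular value.

By parametric transversality, $Qf$ satisfies Assumption 1 for almost every $Q$. The upper bound of Theorem 2 applies, and $\Phi_r(K)\lesssim K^{-2/(s+2)}$ for every $r$. ∎

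## Appendix E. Proof of Proposition 4

**Without adaptation.** Let $I$ be block $j$, and put $s_j=\min(d_j,s)$. The differential $Df_I$ has rank $s_j$ somewhere. Otherwise, over an open set of constant rank, the zeros of $h_I$ would contain a sphere bundle of dimension at least $2s-s_j>2s-1-d_j$. This contradicts Assumption 1.

The block marginal therefore dominates a multiple of volume on an $s_j$-dimensional disk. Its support also has $\varepsilon$-nets of size $O(\varepsilon^{-s_j})$. Its optimal $n_j$-point distortion is thus $\asymp n_j^{-2/s_j}$. Minimizing $\sum_jn_j^{-2/s_j}$ subject to $\prod_jn_j\le K$ gives the order $K^{-2/\sum_js_j}$.

**With adaptation.** On a block with $d_j\ge s+2$, use as codebook an $\varepsilon$-net of its support, of size $O(\varepsilon^{-s})$. On the other blocks use fixed nets, fine enough that points with the same code are within distance $t_0$ when $\varepsilon$ is small.

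Such points differ by at most $2\varepsilon$ in $s+2$ coordinates. Lemma 5 and the calculation (B.3) give $\mathcal D\lesssim\varepsilon^2$. Hence $\mathcal A_{\rm PQ}\lesssim K^{-2/s}$. The reverse bound follows from $\mathcal A_{\rm PQ}\ge\mathcal E^*_{\rm VQ}$. ∎

## Appendix F. Relationship to Quantization and Embedding Theory

The closest result is the subspace separation of Fang et al. [Fan26], which concerns separate decoding. The first statement of Proposition 4 is a routine extension of it. Optimizing the decoder of a fixed, constrained encoder is an old idea [Ger90], and learned decoders for product codes were studied empirically in [Ama22].

Separate encoding with joint decoding is also the setting of multiterminal source coding. The high-resolution analyses in [ZB99, MGV11] assume a joint density, which manifold sources lack. Bhadane, Wagner, and Ballé [BWB22] found trained neural compressors suboptimal on circular sources in the entropy-coded setting. The lower bounds here concern fixed rate and hold however the quantizer and decoder are trained.

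Embedding theory supplies earlier upper bounds. Stable random embeddings [EW15] give an effective dimension proportional to $s$, up to geometric logarithmic factors. Whitney's projection argument [GP74] gives $2s+1$, or $2s$ if an immersion is combined with coarse thresholds.

Barański, Gutman, and Śpiewak [BGŚ23] show that almost every projection to $s+1$ dimensions is injective on a set of full measure, with a pointwise Hölder inverse of every exponent below one. Their constants depend on the point, so that statement does not bound the mean squared error. Theorem 3 shows that effective dimension $s+1$ is unattainable in general, and that for $s\ge4$ the sharp universal value is $s+2$.

Several tools are borrowed. Folds and transversality at several points go back to Whitney, Thom, and Mather [GG73]. Random polynomial perturbation follows [SYC91]. The immersion obstruction in Theorem 3(b) is classical [MS74], and the cubic thresholds are an instance of companding. To our knowledge, the three matching rates and their connection to immersion theory are new.

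## Appendix G. Limitations

First, the results are high-rate statements for sources exactly on a smooth closed manifold. Their constants depend on the source and on $d$, so they do not predict performance at a particular codebook size. No experiments are reported.

Second, the rate is nominal and the scalar cells are intervals. A uniform grid of step $\varepsilon$ meets the source in only $O(\varepsilon^{-s})$ cells, so jointly re-indexing the occupied cells would restore the VQ order. Quantizers with disconnected cells [Bou12] are also outside the lower bound.

Finally, Theorem 3 covers linear projectors of fixed width and does not cover optimized nonlinear encoders. Its bounds match when $\Phi_{r_{\rm lin}}=\Phi_r$, as in the generic examples of Section 5. The exact order of adapted PQ remains open when its largest block has between $2$ and $s+1$ coordinates.
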